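# Optimal Level-Averaged Rates for Quantile Sensitivities of Discontinuous Black-Box Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The measure-valued estimator of Heidergott and Volk-Makarewicz gives quantile sensitivities for discontinuous cost functions at rate $n^{-1/3}$. We determine what can be achieved with $n$ sequentially chosen evaluations of the cost function. We assume that the parameter is distributional. On a known window containing the quantiles, we also assume that the output density is positive and $s$-Hölder with $s\ge1$, that the parameter derivative of the distribution function is Lipschitz, and that the output has a bounded conditional density when all inputs but one are fixed.

If the cost has bounded variation in the remaining input, a new branching search attains mean absolute error $O(\sqrt{\log n/n})$ on average over quantile levels. It needs neither monotonicity nor knowledge of the jumps, and no algorithm has a better worst-case order. More generally, we find the exact order of the minimax error for every modulus of continuity in the mean. For the modulus $r^\gamma$, $0<\gamma\le1$, it is $(\log n/n)^{s/(2s+1-\gamma)}$. Without sequential sampling, or without averaging over levels, the worst-case error is at least of order $n^{-s/(2s+1)}$. Under somewhat stronger conditions we also obtain confidence intervals.

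## 1 Introduction

Let $X$ be the input of a simulation model, with distribution $\mu_\theta$, and let $Z=h(X)$ be the resulting cost, with distribution function $F_\theta$. For $\alpha\in(0,1)$ write
$$q_\alpha(\theta)=\inf\{z:F_\theta(z)\ge\alpha\}.$$
Service guarantees and risk limits are expressed through these quantiles, and adjusting a system to meet them calls for the derivative $q'_\alpha(\theta)$. The cost function $h$ is often discontinuous. A small change in a service time can reorder the jobs in a network, and a small change in a price can knock out an option.

Heidergott and Volk-Makarewicz [8] showed that $q'_\alpha$ can nevertheless be estimated without any analysis of $h$, with error of order $n^{-1/3}$ after $n$ runs. Conditional Monte Carlo attains the canonical rate $n^{-1/2}$, but only after a conditional distribution has been worked out across all discontinuities of the model. This is the work that [8] set out to avoid. How much accuracy has to be given up if $h$ can only be evaluated?

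We answer this question for models that have a regular output distribution and admit a bounded conditional density, which need not be known. The error is averaged over an interval of levels $\alpha$. If $h$ has bounded variation in one input, the loss against the canonical rate is exactly a factor of order $\sqrt{\log n}$. For rougher $h$, it is determined by the modulus of continuity of $h$ in the mean.

Section 2 presents the estimator and the results, and Section 3 relates them to earlier work. Upper bounds are proved in Section 4 and lower bounds in Section 5. Sections 6 and 7 contain applications.

## 2 Quantile Sensitivity Analysis

We fix the nominal value of $\theta$ and mostly drop it from the notation. Let $f$ be the density of $Z$ and let $G=\partial_\theta F_\theta$. As in [8], the starting point is
$$q'_\alpha=-\frac{G(q_\alpha)}{f(q_\alpha)}.\tag{1}$$
Suppose that $\mu_\theta$ has the measure-valued derivative $c_\theta(\mu^+-\mu^-)$, and let $X^\pm\sim\mu^\pm$. Then
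$$T(z)=c_\theta\big(1\{h(X^+)\le z\}-1\{h(X^-)\le z\}\big)$$
is a bounded, unbiased estimator of $G(z)$. The difficulty lies in the denominator, which [8] handles by spacings of order statistics. We replace the spacings by a search.

Write $X=(U,Y)$, where at the nominal parameter $U$ is uniform on $[0,1)$ and independent of $Y$. Typically $U$ generates one input variable or a common factor. The remaining input $Y$ takes values in an arbitrary measurable space. Rescale the output so that the quantiles of interest lie inside the window $[0,1]$, and put
$$\phi(u)=\min\{1,\max\{0,h(u,Y)\}\}.$$

The search has two parameters, a power of two $N=1/\delta\ge2$ and a number $\lambda\ge1$. For an $s$-Hölder density, fix a bounded kernel $K$ that vanishes outside $(-1,1)$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for integers $1\le j<s$.

Let $z\in[\delta,1-\delta]$. Sample $Y$ and independent $U_i$, uniform on the cells $[i\delta,(i+1)\delta)$, $0\le i<N$. Set
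$$a_i=\phi(U_i),\qquad w_i=K\big((a_i-z)/\delta\big).$$
An entry $a_i$ is computed only when it is first needed, and is then stored.

A *block* is a set $I$ of indices obtained from $\{0,\dots,N-1\}$ by repeated halving. Its *slack* is $r_I=\lambda\delta|I|$. A *test* of $I$ looks at the first entry of $I$, the last entry, and one uniformly chosen entry. The test fails if all three are at most $z-r_I$, or if all three exceed $z+r_I$. Otherwise it passes.

**Search$(I)$.**

1. If $I=\{i\}$, return $w_i$.
2. Test $I$. If the test fails, return $0$.
3. Perform further independent tests of $I$ until one passes. Let $\xi$ be the number of these further tests.
4. Call Search $\xi$ times on each half of $I$, independently, and return the sum of the $2\xi$ results.

Let $S(z)$ be the result of Search$(\{0,\dots,N-1\})$. A block whose end entries bracket $z$ is always halved, as in bisection. A block that hides the level $z$ in its interior may be entered only with a small probability $\pi$, but it is then searched $1/\pi$ times on average.

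To estimate $q'_\alpha$, compute the order statistic $\hat q=Z_{\lceil\alpha m\rceil:m}$ from $m$ ordinary runs. Then generate $k$ replications of $S(\hat q)$ and of $T(\hat q)$, all independent given $\hat q$, with averages $\bar S_k$ and $\bar T_k$. With $1/\kappa$ a lower bound for $f$, set
$$D_{m,k}=-\frac{\bar T_k}{\max\{\bar S_k,\,1/(2\kappa)\}},\tag{2}$$
and set $D_{m,k}=0$ if $\hat q\notin[\delta,1-\delta]$.

Our results use conditions (A1) to (A4) of Section 4.1. Briefly, $\mu_\theta$ is differentiable, $f$ is positive and $s$-Hölder with $s\ge1$, $G$ is Lipschitz, and $Z$ has a bounded density given $Y$. In addition, shifting $U$ by $r$ changes $\phi$ by $O(\omega(r))$ in the mean. The contributions are as follows.

- **The minimax error** (Theorems 4.1 and 5.1). Suppose that $\theta$ acts nontrivially on a non-atomic $Y$ and does not act on $U$. Then the level-averaged minimax error with $n$ evaluations has exact order $\delta_n^s$, where
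$$n\,\delta_n^{2s+1}=\omega(\delta_n)\log\frac{e}{\omega(\delta_n)}.\tag{3}$$
The estimator (2) attains this order, and the upper bound needs no restriction on how $\theta$ acts on the input distribution. Three cases are:

| Regularity of the cost in $u$ | $\omega(r)$ | Minimax error |
|---|---|---|
| measurable | $1$ | $n^{-s/(2s+1)}$ |
| Hölder in the mean | $r^\gamma$, $0<\gamma<1$ | $(\log n/n)^{s/(2s+1-\gamma)}$ |
| bounded variation | $r$ | $\sqrt{\log n/n}$ |

- **Two necessary restrictions** (Theorem 5.2). Even under bounded variation, the worst-case rate $n^{-s/(2s+1)}$ cannot be improved if the evaluation points are chosen in advance, or if the error is measured at one prescribed level.

- **Confidence intervals** (Theorem 4.2). If $s>1$ and the conditional density bound has all moments, a studentized central limit theorem holds at every level of interest at which $T$ is nondegenerate. For a fixed model of bounded variation, an interval of length $O_P(k^{-1/2})$ costs $O_P(k\log k)$ evaluations at almost every level.

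## 3 Discussion of the Literature

The batched pathwise estimator of Hong [9] and the kernel estimator of Liu and Hong [15] require Lipschitz sample paths. Their rates are at best $n^{-1/3}$ and $n^{-2/5}$. The estimator of [8] removes the Lipschitz condition. With $k$ batches of size $m$, its bias is $O(1/m)$ and its standard deviation is $O(k^{-1/2})$, which again gives $n^{-1/3}$. When only $\theta$ can be chosen, and not the input, finite differences give rates close to $n^{-1/3}$ [4]. Minimax results for finite differences are in [13].

The canonical rate is attained by conditional Monte Carlo [6] and by the generalized likelihood ratio method [16, 17]. Both use the analytic form of the model. Closest to our setting is the conditional density estimator of L'Ecuyer, Puchhammer and Ben Abdellah [14]. Our condition (A3) is a version of their Assumption 1. They need to compute the conditional density, whereas we only need it to exist.

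Conditioning can be done numerically by root finding. The analysis in [7] assumes smoothness and monotonicity in one input, and [3] develops a related method for discretized diffusions. The recent method of [12] reads the discontinuity surfaces from the program and requires them to be smooth and transversal. We know of no earlier method that comes within a logarithm of the canonical rate on a class of bounded variation, and of no matching lower bound.

Several ingredients of our proofs are classical. The search is a form of splitting [10] and of randomized tree counting [11]. Geometric trials are used to estimate the reciprocal probability of finding a root in [19]. Bisection with a slack is used to approximate level sets of smooth functions in [2]. The lower bounds use the methods of Le Cam and Assouad [18], and their logarithm arises in the same way as the one in Arikan's guessing inequality [1]. The main new steps are the variance bound through the coarea formula (Lemmas 4.2 and 4.3) and the construction that matches it (Theorem 5.1).

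## 4 Statistical Analysis

Section 4.1 bounds the error of (2), and Section 4.2 treats confidence intervals.

### 4.1 Main Analysis

Fix a compact interval $A\subset(0,1)$ of positive length and constants $s\ge1$ and $\kappa>2$. A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r$ is nonincreasing. Thus $r\le\omega(r)\le1$.

**(A1)** *At the nominal parameter, $\mu_\theta$ is differentiable in total variation. Its derivative is $c_\theta(\mu^+-\mu^-)$, where $\mu^\pm\ll\mu_\theta$ are probability measures.*

**(A2)** *On $[0,1]$, $Z$ has a density $f\ge1/\kappa$ with Hölder norm $\|f\|_{C^s}\le\kappa$, and $G$ is $\kappa$-Lipschitz. Moreover, $q_\alpha\in[1/\kappa,1-1/\kappa]$ for $\alpha\in A$.*

**(A3)** *There is $M=M(Y)\ge1$ with $\mathbb E[M]\le\kappa$ such that $\mathbb P(Z\in E\mid Y)\le M|E|$ for all Borel sets $E\subset[0,1]$.*

**(A4)** *For $0<r\le1$,*
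$$\mathbb E\Big[M\int_0^{1-r}|\phi(u+r)-\phi(u)|\,du\Big]\le\kappa\,\omega(r).$$

For integer $s$, the Hölder condition asks that the derivative of order $s-1$ be Lipschitz. By (A1) and (A2), $F_{\theta+t}(q_\alpha+tx)=\alpha+t\,(xf(q_\alpha)+G(q_\alpha))+o(t)$ for each $x$, which proves (1).

For $\omega\equiv1$, condition (A4) follows from (A3). For $\omega(r)=r$, it holds whenever $\mathbb E[M\,V(\phi)]\le\kappa$, where $V$ denotes total variation. Condition (A3) ensures that the cost really depends on $U$. Without it, (A4) would hold for every measurable function of $Y$ alone.

Let $\mathcal H(\omega)$ be the class of measurable $h$ satisfying (A2) to (A4). An *estimator with budget $n$* knows the input model and the class. Given $\alpha$, it evaluates $h$ at no more than $n$ points, chosen sequentially and possibly at random, and returns a number $D(\alpha)$. Each level has its own run. The minimax error is
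$$\mathcal E_n(\omega)=\inf_D\ \sup_{h\in\mathcal H(\omega)}\ \int_A\mathbb E\,|D(\alpha)-q'_\alpha|\,d\alpha .$$

Put
$$H(\delta)=\frac{\omega(\delta)}{\delta}\log\frac e{\omega(\delta)}.$$
This function is continuous and nonincreasing. Since $x\log(e/x)$ increases on $(0,1]$, we have $1\le H(\delta)\le1/\delta$ and $H(\delta/2)\le2H(\delta)$. Equation (3) reads $n\delta_n^{2s}=H(\delta_n)$. It therefore has a unique solution, and
$$n^{-1/(2s)}\le\delta_n\le n^{-1/(2s+1)}.\tag{4}$$

We first study the search for a fixed array $a=(a_i)$. For $|I|\ge2$, let $\pi_I$ be the probability that a test of $I$ passes. Sums over $I$ below range over such blocks. Put
$$W_I=\sum_{i\in I}w_i,\qquad \chi_i=1\{|a_i-z|<\delta\},\qquad \rho_i=\sum_{I\ni i}\Big(\frac1{\pi_I}-1\Big).$$
As $r_I\ge2\delta$, a test passes whenever it looks at an entry with $\chi_i=1$. Hence $\pi_I\ge1/|I|$ if $I$ contains such an entry. Terms with a factor $W_I=0$ or $\chi_i=0$ are read as zero.

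**Lemma 4.1** *Given the array, the following hold.*

*(i) $S(z)$ has mean $\sum_iw_i$ and variance $2\sum_IW_I^2(1/\pi_I-1)$.*

*(ii) The expected number of look-ups of entries is at most $6+12\,\#\{I:\pi_I>0\}$.*

*(iii) If $\chi_i=1$, the number of calls of Search$(\{i\})$ has $j$-th moment at most $j!\,(2N)^j$.*

**Proof:** Put $\xi=0$ if the first test fails. If $\pi_I=0$, the call returns $0=W_I$. If $\pi=\pi_I>0$, then $\xi$ is the product of independent Bernoulli and geometric variables with parameter $\pi$. Therefore
$$\mathbb E\xi=1,\qquad \operatorname{Var}\xi=2\Big(\frac1\pi-1\Big),\qquad \frac1{1-\mathbb Ex^\xi}=\frac1{1-x}+\frac1\pi-1\quad(0\le x<1).\tag{5}$$
By induction, Search$(I)$ has mean $W_I$, and its variance is $W_I^2\operatorname{Var}\xi$ plus the variances for the two halves. This proves (i).

Every block is called at most once in expectation. A block other than the root is called only if its parent has $\pi_I>0$. A call makes at most two tests in expectation, and hence at most six look-ups. This proves (ii).

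For (iii), compose the generating functions in (5) along the blocks containing $i$. The number of calls then has the law of $\xi$ with $1/\pi=1+\rho_i\le2N$. A geometric variable has $j$-th moment at most $j!/\pi^j$. □

We next bound $\rho_i$. Let $\psi:[0,1)\to[0,1]$ be right-continuous and of bounded variation. Let $\mathcal N_\psi(y)$ be the number of changes of the indicator $1\{\psi>y\}$. Let $\ell_\psi(u,y)$ be the length of the largest interval containing $u$ on which this indicator is constant, and define
$$R_\psi(u)=\int_0^1\frac{dy}{\ell_\psi(u,y)}\ \ge1 .$$
The one-dimensional coarea formula [5] states that $\int_0^1\mathcal N_\psi(y)\,dy=V(\psi)$. For step functions it is immediate. For given $y$ there are $1+\mathcal N_\psi(y)$ intervals of constancy, and each contributes at most one to $\int du/\ell_\psi(u,y)$. Hence
$$\int_0^1R_\psi(u)\,du\le1+V(\psi).\tag{6}$$
From now on, $\psi$ is the step function with value $a_i$ on cell $i$.

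**Lemma 4.2** *If $\chi_i=1$, then $\rho_i\le2R_\psi(U_i)/\lambda$.*

**Proof:** Let $I\ni i$ have $\pi_I<1$. Then both end entries of $I$ are at most $z-r_I$, or both exceed $z+r_I$.

In the first case, take $y\in[z-r_I,z-r_I/2]\subset[0,1]$. Then $a_i>y$. The maximal run of indices around $i$ whose entries exceed $y$ contains neither end of $I$, so it lies in $I$. The test passes if it draws an index from this run. Thus
$$\pi_I\ge \frac{N\ell_\psi(U_i,y)}{|I|}=\frac{\lambda\,\ell_\psi(U_i,y)}{r_I}.$$
Taking reciprocals and averaging over $y$ gives
$$\frac1{\pi_I}\le\frac2\lambda\int_{z-r_I}^{z-r_I/2}\frac{dy}{\ell_\psi(U_i,y)}.$$
In the second case, use the run of entries that are at most $y$. This gives the same bound with the integral over $[z+r_I/2,z+r_I]$.

The slack doubles from a block to its parent. The ranges of integration for different $I\ni i$ therefore have disjoint interiors, and summation proves the claim. □

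Let $\operatorname{cost}(z)$ be the expected number of evaluations of $h$ for one pair $(S(z),T(z))$. In the rest of this subsection, $C$ denotes constants that depend only on $s$, $\kappa$, $K$ and $c_\theta$.

**Lemma 4.3** *Under (A1) to (A3), $|\mathbb ES(z)-f(z)|\le C\delta^s$ and*
$$\mathbb E[S(z)^2]\le3\|K\|_\infty^2\,\mathbb E\Big[M\sum_i\chi_i\Big(1+\frac{4R_\psi(U_i)}\lambda\Big)\Big].\tag{7}$$
*If also (A4) holds and $\lambda=\omega(\delta)/\delta$, then*
$$\int_\delta^{1-\delta}\mathbb E[S(z)^2]\,dz\le C,\qquad\int_\delta^{1-\delta}\operatorname{cost}(z)\,dz\le CH(\delta).\tag{8}$$

**Proof:** Truncating the output to $[0,1]$ does not change $w_i$. So Lemma 4.1(i) gives $\mathbb ES(z)=\int K(x)f(z+\delta x)\,dx$, and Taylor's theorem bounds the bias. The same lemma gives
$$\mathbb E[S(z)^2\mid a]\le\|K\|_\infty^2\Big(\sum_{i,j}\chi_i\chi_j+2\sum_I\sum_{i,j\in I}\chi_i\chi_j\Big(\frac1{\pi_I}-1\Big)\Big).$$

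Given $Y$, the entries are independent, and $\sum_j\mathbb E[\chi_j\mid Y]\le2M$ by (A3). Let $\pi_I^{(j)}$ be the passing probability when $a_j$ is replaced by $z$. It does not depend on $a_j$, it is at least $\pi_I$, and it equals $\pi_I$ if $\chi_j=1$. For $j\ne i$ we obtain
$$\mathbb E[\chi_i\chi_j(1/\pi_I-1)\mid Y]\le\mathbb E[\chi_j\mid Y]\;\mathbb E[\chi_i(1/\pi_I-1)\mid Y].$$
Consequently,
$$\mathbb E[S(z)^2]\le\|K\|_\infty^2\,\mathbb E\Big[(1+2M)\sum_i\chi_i(1+2\rho_i)\Big],$$
and Lemma 4.2 yields (7).

Points of adjacent cells are less than $2\delta$ apart. Hence (A4) gives
$$\mathbb E[M\,V(\psi)]\le N^2\int_0^{2\delta}\kappa\,\omega(r)\,dr\le4\kappa\lambda .$$
Now integrate (7), using $\int\chi_i\,dz\le2\delta$ and $\delta\sum_iR_\psi(U_i)\le1+V(\psi)$ from (6). This proves the first bound in (8).

For the second bound, consider the $2^j$ blocks at depth $j$, which have slack $\lambda2^{-j}$. We have $\pi_I>0$ only if $\min_Ia-r_I\le z\le\max_Ia+r_I$. The number of these blocks with $\pi_I>0$, integrated over $z$, is therefore at most $\min\{2^j,V(\psi)+2\lambda\}$. As $1\le\lambda\le N$, Lemma 4.1(ii) gives
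$$\int_\delta^{1-\delta}\operatorname{cost}(z)\,dz\le8+12\sum_{j<\log_2N}\min\{2^j,C\lambda\}\le C\lambda\log\frac{eN}\lambda=CH(\delta).\qquad\square$$

For a budget $n$, choose $\delta\in(\delta_n/2,\delta_n]$, $\lambda=\omega(\delta)/\delta$ and $m=\lfloor n/2\rfloor$. After computing $\hat q$, generate pairs $(S,T)$ until another $m$ evaluations have been spent. Let $k$ be the number of completed pairs.

**Theorem 4.1** *Under (A1) to (A4), this version of (2) uses at most $n$ evaluations and satisfies*
$$\int_A\mathbb E\,|D_{m,k}-q'_\alpha|\,d\alpha\le C\delta_n^s$$
*for $n\ge n_0$. The constants $C$ and $n_0$ depend only on $s$, $\kappa$, $K$ and $c_\theta$.*

**Proof:** Both $D_{m,k}$ and $q'_\alpha$ are bounded by $2\kappa c_\theta$. By Hoeffding's inequality and (A2),
$$\mathbb P(|\hat q-q_\alpha|>t)\le2e^{-2mt^2/\kappa^2},\qquad0<t\le1/\kappa.\tag{9}$$
So the event $\hat q\notin[\delta,1-\delta]$ contributes an exponentially small amount. On $\hat q=z\in[\delta,1-\delta]$, condition (A2) and the bias bound give
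$$|D_{m,k}-q'_\alpha|\le C\big(|z-q_\alpha|+\delta^s+|\bar S_k-\mathbb ES(z)|+|\bar T_k-G(z)|\big).$$

Since entries are stored, a pair needs at most $N+2$ evaluations. By (4), $N+2\le2\sqrt n+2\le m/2$ for large $n$. Put $k_0=\lfloor m/(2\operatorname{cost}(z))\rfloor$, so that $k_0\ge m/(4\operatorname{cost}(z))$. The total cost of $k_0$ pairs has mean at most $m/2$ and variance at most $(N+2)m/2$. Chebyshev's inequality gives $\mathbb P(k<k_0\mid\hat q=z)\le Cn^{-1/2}$.

Sample means form a reverse martingale, so Doob's inequality gives
$$\mathbb E\sup_{j\ge k_0}|\bar S_j-\mathbb ES(z)|^2\le4\,\mathbb E[S(z)^2]/k_0,$$
and likewise for $T$. Define $\Psi(z)=\{\operatorname{cost}(z)(1+\mathbb E[S(z)^2])\}^{1/2}$ on $[\delta,1-\delta]$, and $\Psi=0$ elsewhere. Together with (9), we have shown that
$$\mathbb E|D_{m,k}-q'_\alpha|\le C\big(\delta^s+n^{-1/2}+n^{-1/2}\,\mathbb E\Psi(\hat q)\big).$$

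As $\alpha$ runs over $(0,1)$, the estimate $\hat q$ runs through all $m$ observations. By the Cauchy–Schwarz inequality and (8),
$$\int_0^1\mathbb E\Psi(\hat q)\,d\alpha=\mathbb E\Psi(Z)\le\kappa\int\Psi(z)\,dz\le C\sqrt{H(\delta)}.$$
Finally, $H(\delta)\le2H(\delta_n)=2n\delta_n^{2s}$ and $n^{-1/2}\le\delta_n^s$. □

### 4.2 Confidence Intervals

We now fix the model and take $k$ deterministic. With $\hat v_S$ and $\hat v_T$ the sample variances, put
$$\hat\sigma^2=\frac{\hat v_T+D_{m,k}^2\hat v_S}{\bar S_k^2}.$$
We require $\operatorname{Var}T(q_\alpha)>0$. This can always be arranged by adding $\mu_\theta$ to both parts of the derivative, renormalizing, and sampling $X^\pm$ independently.

**Theorem 4.2** *Assume (A1) to (A3) with $s>1$, and let all moments of $M$ be finite. Let $k\to\infty$, $m=\lceil k\log k\rceil$ and $N\asymp k^\beta$, where $1/(2s)<\beta<1/2$.*

*(i) For every $\alpha\in A$ with $\operatorname{Var}T(q_\alpha)>0$, and any $\lambda\ge1$,*
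$$\sqrt k\,(D_{m,k}-q'_\alpha)/\hat\sigma\ \xrightarrow{d}\ \mathrm N(0,1).$$

*(ii) If $\mathbb E[M\,V(\phi)]<\infty$ and $\lambda=1$, then for almost every $\alpha\in A$ we have $\hat\sigma=O_P(1)$, and the number of evaluations is $O_P(k\log k)$.*

**Proof:** By (9), $\hat q-q_\alpha=o_P(k^{-1/2})$. It therefore suffices to argue conditionally on $\hat q=z$, for an arbitrary deterministic sequence $z=q_\alpha+o(k^{-1/2})$. Let $v_S$ and $v_T$ be the variances of $S=S(z)$ and $T=T(z)$.

(i) Given $Y$, the sum $\sum_i\chi_i$ consists of independent indicators and has mean at most $2M$. Its $j$-th moment is thus at most $C_jM^j$. Lemma 4.1(iii) and Minkowski's inequality give $\mathbb E|S|^j\le C_jN^j$. In particular $v_S=o(k)$, and $\bar S_k\to f(q_\alpha)$ in probability.

Choose $\beta'\in(\beta,1/2)$ and $j$ with $\beta j\le\beta'(j-4)$. Splitting at $|S|=k^{\beta'}$ gives
$$\mathbb E S^4\le k^{2\beta'}\mathbb ES^2+C_jN^jk^{-\beta'(j-4)}=o(k)(1+v_S).\tag{10}$$
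Hence $\hat v_S-v_S=o_P(1+v_S)$. Since $\mu^\pm\ll\mu_\theta$, the variables $h(X^\pm)$ have no atom at $q_\alpha$. So $v_T$ and $\hat v_T$ converge to $\operatorname{Var}T(q_\alpha)>0$.

The variable $\Xi=T+q'_\alpha S$ has variance $v=v_T+(q'_\alpha)^2v_S$. By (1), its mean is $O(|z-q_\alpha|+\delta^s)=o(k^{-1/2})$. By (10), its fourth central moment is $o(kv^2)$. Lyapunov's central limit theorem gives $\sqrt{k/v}\,\bar\Xi_k\xrightarrow{d}\mathrm N(0,1)$. With probability tending to one, $D_{m,k}-q'_\alpha=-\bar\Xi_k/\bar S_k$.

It remains to show that $(\hat v_T+D_{m,k}^2\hat v_S)/v\to1$ in probability. If $q'_\alpha\ne0$, this follows from $D_{m,k}\to q'_\alpha$ and $v\asymp1+v_S$. If $q'_\alpha=0$, it follows from $D_{m,k}^2\hat v_S=O_P((1+v_S)/k)=o_P(1)$.

(ii) We may take $\phi$ right-continuous. By (6), the measure
$$\Gamma(E)=\mathbb E\big[M R_\phi(U)\,1\{\phi(U)\in E\}\big]+\int_E\mathbb E\,\mathcal N_\phi(y)\,dy$$
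is finite. By Lebesgue's differentiation theorem, $\Gamma^*(x)=\sup_{r>0}\Gamma([x-r,x+r])/r$ is finite for almost every $x$. As $F$ is Lipschitz on $[0,1]$, we have $\Gamma^*(q_\alpha)<\infty$ for almost every $\alpha\in A$. Fix such a level, and note that eventually $|z-q_\alpha|\le\delta$.

An interval of length $\ell$ contains at least $N\ell-2$ whole cells. Hence $\ell_\psi\ge\max\{\delta,\ell_\phi-2\delta\}\ge\ell_\phi/3$ at each point $(U_i,y)$, and so $R_\psi(U_i)\le3R_\phi(U_i)$. Now (7) gives
$$\mathbb ES^2\le CN\,\Gamma([q_\alpha-2\delta,q_\alpha+2\delta])\le C\,\Gamma^*(q_\alpha),$$
which implies $\hat\sigma=O_P(1)$.

Consider the blocks with slack $r$ and $\pi_I>0$. Each has $Nr$ entries. Either all its entries lie within $2r$ of $z$, or their range covers one of $[z-2r,z-r]$ and $[z+r,z+2r]$. The expected number of these blocks is thus at most
$$\frac1r\,\mathbb P(|\phi(U)-z|<2r)+\frac1r\int_{z-2r}^{z+2r}\mathbb E\,\mathcal N_\phi(y)\,dy\le3\,\Gamma^*(q_\alpha).$$
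There are $\log_2N$ values of $r$, so Lemma 4.1(ii) gives $\operatorname{cost}(z)=O(\log k)$. □

## 5 Lower Bounds

The lower bounds hold for every input model satisfying (A1) and the following condition.

**(A5)** *For all parameter values, $U$ is uniform and independent of $Y$. At the nominal value, the law $\nu$ of $Y$ is non-atomic and its derivative $\nu'$ is not zero.*

### 5.1 Reduction to Random Profiles

Lyapunov's convexity theorem states that a non-atomic vector measure with values in $\mathbb R^2$ has convex range. It applies to $(\nu,\nu')$ because $\nu'\ll\nu$. Remove from the space a small proportional part of a set of nonzero $\nu'$-measure. For any $p<1$ close enough to one, this leaves a set $B$ with
$$\nu(B)=p>\max A,\qquad p':=\nu'(B)\ne0 .$$
Fix a smooth function $g$ supported in $(0,1)$, with $\int g=0$, $|g|\le1/2$, and $g=1/2$ on $[1/8,3/8]$. In this section $N=1/\delta$ is any large integer.

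A *profile* assigns to each position $i\in\{0,\dots,N-1\}$ a *label* $(b,\zeta)$, where $0\le b<N$ and $\zeta\in\{-1,0,1\}$. It defines a function $\phi$ that maps cell $i$ increasingly onto cell $b$, in such a way that the image of Lebesgue measure has density $1+\zeta g(Nz-b)$.

For certain vectors $\sigma\in\{-1,0,1\}^N$ we shall construct laws $Q_\sigma$ on profiles, with rational probabilities and the following properties.

**(a)** Each $b$ occurs in at most two labels. The mean image density is $f_\sigma(z)=1+\varepsilon\sum_b\sigma_b\,g(Nz-b)$, where $0<\varepsilon\le\delta^s/8$.

**(b)** $\mathbb E\int_0^{1-r}|\phi(u+r)-\phi(u)|\,du\le9\,\omega(r)$ for all $r$.

Let $J\ge20n^2$ be a common multiple of all denominators of the probabilities. By Lyapunov's theorem, we can split $B$ into sets $B_1,\dots,B_J$, each with $(\nu,\nu')$-measure $(p,p')/J$. Take a list of $J$ profiles with exactly the frequencies $Q_\sigma$, and put it in uniformly random order $\phi_1,\dots,\phi_J$. Set $h(u,y)=\phi_j(u)$ for $y\in B_j$, and $h(u,y)=2$ for $y\notin B$. This defines a prior $\Pi_\sigma$ on cost functions.

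Call $\alpha\in A$ *central* if the fractional part of $N\alpha/p$ lies in $[3/16,5/16]$. For large $N$, the central levels have measure at least $|A|/10$.

**Lemma 5.1** *For $\kappa$ large enough, independently of $n$ and $\omega$, the prior $\Pi_\sigma$ is concentrated on $\mathcal H(\omega)$.*

*Let $\alpha$ be central and $b=\lfloor N\alpha/p\rfloor$. Let $\sigma$ and $\sigma'$ agree except that $\sigma_b=1$ and $\sigma'_b=-1$. Suppose that, for every procedure reading at most $n$ labels from a sequence of independent profiles, the Kullback–Leibler divergence between its observations under $Q_\sigma$ and $Q_{\sigma'}$ is at most $1/4$. Then every estimator with budget $n$ has mean absolute error at least $|p'|\alpha\varepsilon/4$ at level $\alpha$ under the prior $(\Pi_\sigma+\Pi_{\sigma'})/2$. The same implication holds if procedures and estimators must both choose their points in advance.*

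**Proof:** Let $F_\sigma$ be the distribution function of $f_\sigma$. Every $h$ in the support of $\Pi_\sigma$ has $F=pF_\sigma$ and $G=p'F_\sigma$ on $[0,1]$. Since $\varepsilon\le\delta^s$, condition (A2) holds for large $\kappa$. Properties (a) and (b) give (A3) and (A4) with $M=3$.

We have $|F_\sigma(z)-z|\le\delta/16$. For central $\alpha$ this implies $Nq_\alpha-b\in[1/8,3/8]$, so that
$$q'_\alpha=-\frac{p'\alpha}{p^2(1+\varepsilon\sigma_b/2)}.$$
The values for $\sigma$ and $\sigma'$ differ by at least $|p'|\alpha\varepsilon$.

An evaluation of $h$ is determined by at most one label. The profiles that an estimator meets, taken in order of first visit, are a sample without replacement of size at most $n$. Replacing them by independent profiles changes the law of the observations by at most $n^2/J$ in total variation. By Pinsker's inequality, the laws of the observations under the two priors are thus within $\sqrt{1/8}+2n^2/J<1/2$ of each other. Le Cam's two-point bound gives an error of at least one quarter of the gap. □

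### 5.2 The Minimax Rate

We hide the information about each output cell at a random position, spread over all scales of distance.

**Theorem 5.1** *Assume (A1) and (A5). There are $\kappa_0$, $n_0$ and $c>0$, depending only on $A$, $s$ and the input model, such that*
$$\mathcal E_n(\omega)\ge c\,\delta_n^s$$
*for all $\kappa\ge\kappa_0$, all $n\ge n_0$ and every modulus $\omega$. Together with Theorem 4.1, this gives $\mathcal E_n(\omega)\asymp\delta_n^s$.*

**Proof:** Let $N=\lceil1/\delta_n\rceil$, $\lambda=\lceil N\omega(\delta)\rceil$ and $\Lambda=\lceil\log(eN/\lambda)\rceil$. Then $\lambda\le N$ and $\lambda\delta\le2\omega(\delta)$. Also $\lambda\Lambda\ge H(\delta)$, because $x\log(eN/x)$ increases on $[1,N]$.

Choose a rational $\eta\in[\delta^s/8,\delta^s/4]$, and for $1\le d\le N$ put
$$t_d=\frac{\lambda}{2\Lambda(\lambda+d)^2},\qquad\eta_d=\eta\,\frac{\lambda+d}\lambda\le\frac12 .$$
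Comparison with an integral, together with $(1+x/2)^3\ge ex$, gives
$$\frac\Lambda6\le\log\Big(1+\frac N{2\lambda}\Big)\le\sum_{d}\frac1{\lambda+d}\le\log\Big(1+\frac N\lambda\Big)\le\Lambda .$$
Since also $\sum_d(\lambda+d)^{-2}\le1/\lambda$, we obtain
$$\sum_dt_d\le\frac12,\qquad\sum_dd\,t_d\le\frac\lambda2,\qquad\frac\eta{12}\le\sum_dt_d\eta_d\le\frac\eta2,\qquad t_d\eta_d^2=\frac{\eta^2}{2\lambda\Lambda}.\tag{11}$$

For $\sigma\in\{-1,1\}^N$, define $Q_\sigma$ as follows. Independently for each $b$, cell $b$ *claims* position $b+d \pmod N$ with probability $t_d$, and makes no claim with the remaining probability. A claim with displacement $d$ carries a random sign $\zeta_b$ with mean $\sigma_b\eta_d$. A position claimed by exactly one cell $b$ receives the label $(b,\zeta_b)$. Every other position $i$ receives the label $(i,0)$.

*Property (a).* The value $b$ can occur only at position $b$ and at the position it claims. A claim with displacement $d$ is uncontested with probability $\tau_d=\prod_{d'\ne d}(1-t_{d'})\ge1/2$. Position $b$ loses its default label with probability $\sum_dt_d\tau_d$, which is also the probability that cell $b$ makes a successful claim. The mean image density is therefore $f_\sigma$, with
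$$\varepsilon=\sum_dt_d\tau_d\eta_d\in[\eta/24,\eta/2].$$

*Property (b).* Let $b(i)$ be the cell named in the label of position $i$. A cyclic shift by $d$ moves the $N$ indices by a total distance of $2d(N-d)$. By (11), $\mathbb E\sum_i|b(i)-i|\le N\lambda$. It follows that
$$\mathbb E\,V(\phi)\le1+2\lambda\le\frac{6\,\omega(\delta)}\delta,\qquad\mathbb E\int_0^1|\phi(u)-u|\,du\le\delta(1+\lambda)\le4\,\omega(\delta).$$
For $r\le\delta$, the left side of (b) is at most $r\,\mathbb EV(\phi)\le6\omega(r)$. For $r>\delta$, it is at most $r+8\omega(\delta)\le9\omega(r)$.

*The divergence.* Let $\sigma$ and $\sigma'$ differ only at $b$. Reveal in advance, in every profile, the claims and signs of all cells other than $b$. When position $b+d$ is read, reveal whether $b$ claims it and, if so, the sign $\zeta_b$. This information determines the labels, so it can only increase the divergence.

A reading carries no information about $\sigma_b$ if that position was read before, or if the claim of $b$ in that profile is already known. Otherwise it finds the claim with conditional probability at most $2t_d$, because no claim is made with probability at least $1/2$. This conditional probability is the same under both laws. The two laws of the sign have divergence
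$$\eta_d\log\frac{1+\eta_d}{1-\eta_d}\le4\eta_d^2 .$$
By the chain rule and (11), the total divergence is at most
$$8n\max_dt_d\eta_d^2=\frac{4n\eta^2}{\lambda\Lambda}\le\frac{n\delta^{2s}}{4H(\delta)}\le\frac14,$$
where the last step uses $\delta\le\delta_n$.

Now let $\sigma$ be uniform on $\{-1,1\}^N$. By Lemma 5.1, the error under the resulting prior is at least $|p'|\alpha\varepsilon/4$ at each central level. The prior does not depend on $\alpha$, so we may integrate over these levels. Since $\varepsilon\ge\delta^s/192$ and $\delta\ge\delta_n/2$, the theorem follows. □

For $\omega(r)=r$ we have $\lambda=1$, and every cost function in the construction satisfies $\mathbb E[M\,V(\phi)]\le9$. The logarithm is therefore unavoidable within the class of bounded variation itself.

**Theorem 5.2** *Assume (A1) and (A5), let $\omega(r)=r$, and let $\kappa$ be large enough. Each of the following is at least $c\,n^{-s/(2s+1)}$ for some $c>0$ and all large $n$:*

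*(i) the level-averaged minimax error among estimators that choose their evaluation points before seeing any value of $h$;*

*(ii) the minimax error $\inf_D\sup_{h\in\mathcal H(\omega)}\mathbb E|D(\alpha)-q'_\alpha|$ among all estimators with budget $n$, for any fixed $\alpha\in A$.*

**Proof:** In both parts we take $N\ge n^{1/(2s+1)}$ of that order, and a rational $\varepsilon\in[\delta^s/32,\delta^s/16]$.

(i) Draw a uniform cyclic shift $d$, and give position $b+d$ the label $(b,\zeta_b)$. The signs are independent, with means $\varepsilon\sigma_b$. Then (a) holds, and $V(\phi)\le2$ gives (b). Readings chosen in advance meet the label of a given $b$ at most $n/N$ times in expectation. The divergence is thus at most $4\varepsilon^2n/N\le1/4$. Conclude as in Theorem 5.1.

(ii) Choose $p$ so that $\alpha/p$ is irrational. The integers $N$ for which $\alpha$ is central then have bounded gaps, so we may take $N$ among them. Let $b=\lfloor N\alpha/p\rfloor$, and let $\sigma_b=\pm1$ be the only nonzero coordinate of $\sigma$.

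Start from the labels $(i,0)$ and make two independent changes, each with probability $1/2$. The first gives position $b$ the label $(b',0)$, with $b'\ne b$ uniform. The second gives a uniform position other than $b$ the label $(b,\zeta)$, where the sign $\zeta$ has mean $2\varepsilon\sigma_b$. Every cell occurs once on average, so (a) holds, and $V(\phi)\le5$ gives (b).

A new reading finds the hidden label with conditional probability at most $1/(N-1)\le2/N$. The divergence is therefore at most $32\varepsilon^2n/N\le1/4$, and Lemma 5.1 applies. □

## 6 Application to Queues

We verify the assumptions for a class of models that also covers Section 7.

**Lemma 6.1** *Let $X$ be a lognormal vector. Suppose that the mean and the nonsingular covariance of $\log X$ are continuously differentiable in $\theta$. Let $h$ be affine on each of finitely many polyhedra that partition the input space up to a null set. Suppose there is a set $\mathcal J$ of coordinates whose coefficients, on each polyhedron, are nonnegative and not all zero.*

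*Then, for almost every $\alpha$, there is a window around $q_\alpha$ on which, after rescaling, (A1) to (A4) hold with $\omega(r)=r$, any given $s$, some $\kappa$ and some interval $A$ around $\alpha$. Moreover, $M$ has all moments and $V(\phi)$ is bounded.*

**Proof:** Such Gaussian families are differentiable in total variation, and the Hahn–Jordan decomposition gives (A1). Let $\Sigma$ be the nominal covariance of $\log X$ and let $v$ be the indicator vector of $\mathcal J$. Put
$$\log\tau=\frac{v^\top\Sigma^{-1}\log X}{v^\top\Sigma^{-1}v},\qquad Y=\log X-v\log\tau .$$
Then $\tau$ is independent of $Y$ and has a bounded density. Let $U$ be its probability integral transform.

Given $Y$, we have $X_j=\tau e^{Y_j}$ for $j\in\mathcal J$, and the other coordinates are fixed. If there are $P$ polyhedra, the cost is a function of $\tau$ with at most $P$ affine pieces. Each piece has slope at least a constant times $\min_je^{Y_j}$. Hence $V(\phi)\le2P$ for the right-continuous version, and we may take $M=1+C\max_je^{-Y_j}$. This gives (A3), (A4) and the moments. Condition (A2) is verified in the Appendix. □

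Consider finitely many jobs in a network, with a bounded total number of non-preemptive services. The service times are jointly lognormal as in Lemma 6.1. The interarrival times are either fixed or part of the lognormal vector. Services start at event epochs. Routing and scheduling may be any fixed rules based on the order of past events, which allows priorities, joining the shortest queue, overtaking and scheduled shift changes. Let $Z$ be the sojourn time of a given job, which we assume always leaves at a service completion.

Each event epoch is an arrival time or a scheduled time, plus a sum of service times. The order of events is constant on each cell of the finite hyperplane arrangement obtained by equating such expressions. On each cell, $Z$ is affine, and the service times have coefficients in $\{0,1\}$, not all zero. Lemma 6.1 applies with $\mathcal J$ the set of service times.

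The search therefore multiplies all service times by a common factor and reruns the simulator. The sojourn time may jump in either direction when events change order. For almost every $\alpha$, given a suitable window, Theorem 4.2 yields confidence intervals of length $O_P(k^{-1/2})$ from $O_P(k\log k)$ runs. The constants depend on the network, but the estimator never uses the polyhedra or the scheduling rules.

## 7 Application to Option Portfolios

Let $X$ collect the prices of several stocks at finitely many dates, in a Black–Scholes–Merton model with nonsingular covariance. Let $\theta$ be an initial price, a volatility or a correlation. Consider the terminal value of a portfolio with a long position in at least one stock. It may also hold long positions in calls and discretely monitored barrier calls, and positions of either sign in cash digitals on prices or spreads. Strikes and barriers are fixed.

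This value is piecewise affine in $X$, with nonnegative coefficients that are not all zero. Lemma 6.1 applies with $\mathcal J$ the set of all coordinates, so the conclusion of Section 6 holds for the sensitivity of the portfolio's quantiles. Up-and-out barriers and short digitals make the value jump downwards along the search direction. Such costs need not be "simple" in the sense required by the inverse-transformation estimator of [8, Section 5.2].

## Conclusion

Under (A1) to (A5), the level-averaged minimax error for quantile sensitivities is determined by the smoothness of the output density and the modulus of continuity of the cost in the mean, through equation (3). For costs of bounded variation, treating the model as a black box loses exactly a factor of order $\sqrt{\log n}$ against the canonical rate. Our estimator takes the window and the parameters of the class as inputs. Adapting to an unknown modulus, allowing unbounded conditional densities, and treating steady-state quantiles are not addressed here.

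## References

[1] Arikan, E., 1996. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42 (1), 99–105.

[2] Bachoc, F., Cesari, T., Gerchinovitz, S., 2020. The sample complexity of level set approximation. arXiv:2010.13405.

[3] Bayer, C., Ben Hammouda, C., Tempone, R., 2020. Multilevel Monte Carlo with numerical smoothing for robust and efficient computation of probabilities and densities. arXiv:2003.05708.

[4] Cao, H., Hu, J.-Q., Hu, J., 2026. Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751.

[5] Evans, L. C., Gariepy, R. F., 1992. *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

[6] Fu, M. C., Hong, L. J., Hu, J.-Q., 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Science*, 55 (12), 2019–2027.

[7] Gilbert, A. D., Kuo, F. Y., Sloan, I. H., 2021. Analysis of preintegration followed by quasi-Monte Carlo integration for distribution functions and densities. arXiv:2112.10308.

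[8] Heidergott, B., Volk-Makarewicz, W., 2013. A measure-valued differentiation approach to sensitivity analysis of quantiles. Tinbergen Institute Discussion Paper TI 2013-082/III. Journal version: *Mathematics of Operations Research*, 2016, doi:10.1287/moor.2015.0728.

[9] Hong, L. J., 2009. Estimating quantile sensitivities. *Operations Research*, 57 (1), 118–130.

[10] Kahn, H., Harris, T. E., 1951. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12, 27–30.

[11] Knuth, D. E., 1975. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29, 121–136.

[12] Lakshtanov, E., 2026. Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

[13] Lam, H., Li, H., Zhang, X., 2020. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

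[14] L'Ecuyer, P., Puchhammer, F., Ben Abdellah, A., 2019. Monte Carlo and quasi-Monte Carlo density estimation via conditioning. arXiv:1906.04607.

[15] Liu, G., Hong, L. J., 2009. Kernel estimation of quantile sensitivities. *Naval Research Logistics*, 56 (6), 511–525.

[16] Peng, Y., Fu, M. C., Glynn, P. W., Hu, J.-Q., 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proceedings of the 2017 Winter Simulation Conference.*

[17] Peng, Y., Fu, M. C., Hu, J.-Q., Heidergott, B., 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research*, 66 (2), 487–499.

[18] Tsybakov, A. B., 2009. *Introduction to Nonparametric Estimation.* Springer, New York.

[19] Zeltner, T., Georgiev, I., Jakob, W., 2020. Specular manifold sampling for rendering high-frequency caustics and glints. *ACM Transactions on Graphics*, 39 (4).

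## Appendix

### A.1 Condition (A2) for Piecewise Affine Costs

In the setting of Lemma 6.1, the density of $X$ and its $\theta$-derivative, extended by zero, are Schwartz functions. Fix one of the polyhedra, and let $L$ be the affine function that agrees with $h$ on it. Let $E$ be the finite set of values that $L$ takes on faces where it is constant. Let $\Psi$ be a smooth test function with compact support disjoint from $E$.

On a face $P$ where $L$ is not constant, choose a vector $v$ parallel to $P$ with $\partial_vL=1$. For any Schwartz function $\varrho$, the divergence theorem gives
$$\int_P\Psi'(L)\,\varrho=-\int_P\Psi(L)\,\partial_v\varrho+\sum_{P'}\langle v,n_{P'}\rangle\int_{P'}\Psi(L)\,\varrho,$$
where $P'$ ranges over the facets of $P$ and $n_{P'}$ is the outer normal. Faces on which $L$ is constant contribute nothing. By induction on $j$,
$$\Big|\int_P\Psi^{(j)}(L)\,\varrho\Big|\le C_{j,\varrho}\,\|\Psi\|_\infty .$$
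Thus, away from $E$, all distributional derivatives of the image of $\varrho1_P$ under $L$ are finite measures. This image therefore has a smooth density there.

Summing over the polyhedra shows that $f$ and $G$ are smooth outside a finite set. The variable $Z$ has no atoms, and $\mathbb P(f(Z)=0)=0$. Since $q_\alpha$ has the law of $Z$ when $\alpha$ is uniform, almost every $q_\alpha$ has a neighbourhood on which $f$ and $G$ are smooth and $f$ is positive. Mapping a compact such neighbourhood affinely onto $[0,1]$ gives (A2). □
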